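\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Ev}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sym}{sym}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\LARGE\bfseries Global Acceleration on Matrix Manifolds:\\[.3em]
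An Integrable Approach}\\[1.2cm]
{\bf Abstract}
\end{center}

Dissipative Hamiltonian systems and their symplectic discretizations are
natural methods for optimization on manifolds. Their accelerated rates have
been proved near a minimizer, or under convexity assumptions that fail globally
on a compact manifold. We prove a global accelerated rate for the
eigenvector, principal component, diagonalization and Procrustes problems, which
can have exponentially many saddle points. With damping $1/t$, the dissipative
geodesic equation is the zero-curvature condition of a connection. This gives a
nonasymptotic bound, valid from every starting point, with a sharp constant
independent of the dimension. It also determines exactly which starting points
lead to the global minimum. On Grassmann manifolds we construct an explicit
symplectic integrator that obeys the same bound, up to an absolute constant,
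with a constant step size and for all time. With restarts, it converges linearly
from almost every starting point, at a rate governed by the square root of the
condition number.

\tableofcontents

\section{Introduction}

We consider optimization problems of the form
\be\label{problem}
\min_{X\in O(d)} f(X),\qquad f(X)\equiv-\tfrac12\tr\big(X^TAXN\big),
\ee
where $A$ and $N$ are symmetric matrices \cite{Brockett}. Depending on $N$,
this is a problem over a sphere, a Grassmannian, a Stiefel manifold or the whole
group. It includes leading eigenvectors, principal components, full
diagonalization and, after an embedding, the orthogonal Procrustes problem.
For simple spectra, $f$ has $2^dd!$ critical points.

Fran\c ca, Barp, Girolami and Jordan \cite{FBGJ} proposed to solve problems on
manifolds by applying a symplectic integrator to the dissipative geodesic equation
\be\label{geo}
\nabla_{\dot X}\dot X+\dot\eta(t)\dot X=-\operatorname{grad}f(X);
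\ee
see also \cite{TaoOhsawa,DL,Ghirardelli}. Let $\mu$ be the smallest nonzero
eigenvalue of the Hessian at a minimizer. By linearization, they showed that
\eqref{geo} converges locally on the time scale $\mu^{-1/2}$, whereas gradient flow
needs $\mu^{-1}$. In their experiments, on a spherical spin glass and on the
Procrustes problem, the speedup is visible from distant starting points, and they
ask for global rates. There are two obstacles. First, a weakly damped trajectory
keeps enough energy to revisit saddle points for a long time. Second, their
transfer of rates to discrete time assumes that the damping dominates the
exponential growth of numerical errors, which excludes the weak damping that
acceleration needs.

Other results leave these obstacles in place. The global rates in
\cite{Alimisis,KimYang,MRP} require geodesic convexity or a close substitute on
the region containing the iterates. On compact Lie groups, Kong and Tao
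\cite{KongTao} prove a local unaccelerated rate for the heavy ball method, and a
local accelerated rate for a gradient-corrected method; their benchmark is
\eqref{problem}. On the Grassmannian, steepest descent has a global unaccelerated
rate \cite{AV}, and a Nesterov-type method accelerates from a start close to the
solution \cite{AVV}. Symplecticity alone cannot give more, since the heavy ball
method is conformally symplectic and fails to accelerate on some smooth strongly
convex functions \cite{GTD}. Krylov and Chebyshev methods do compute eigenspaces at
a global square-root rate \cite{Musco,Xu}, but they are not discretizations of
\eqref{geo}. Our subject is the Hamiltonian dynamics, and we do not claim to
improve on their operation counts.

Our tools come from integrable systems, which already explain the convergence of
the QR algorithm \cite{Symes,DNT}. The connection we use is that of the symmetric
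space sine-Gordon equation \cite{Pohlmeyer,BPS}. In the scalar case, its radial
reduction is the third Painlev\'e equation, whose large-time asymptotics are
classical \cite{FN,IN}. Our integrator is a nonautonomous relative of the discrete
Neumann systems of Moser and Veselov \cite{MV} and of Ragnisco \cite{Ragnisco}, and
its analysis uses the link between orthogonal polynomials and discrete Painlev\'e
equations \cite{Magnus}. To our knowledge, the nonasymptotic matrix inequalities
below, and their use in optimization, are new.

Our contributions are the following:
\begin{itemize}
\item We prove a global accelerated rate for \eqref{geo} with $\dot\eta=1/t$, on
every nondegenerate problem \eqref{problem}. The bound has a sharp constant and
depends only logarithmically on the initial overlap with the solution
(Theorem~\ref{thm_main}). Restarts turn it into a linear rate.
\item We identify the starting points that lead to the global minimum. They form
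the complement of an explicit algebraic hypersurface (Theorem~\ref{thm_basin}).
\item We show that errors in the equation of motion enter the bound with a factor
$t^2$, rather than exponentially in $t$ (Theorem~\ref{thm_robust}).
\item We give a symplectic integrator on the Grassmannian that matches the global
rate at a constant step size (Theorem~\ref{thm_discrete}). An iteration costs one
product with $A$ and one QR factorization.
\end{itemize}

Sec.~\ref{sec:general} introduces the dynamics and the connection.
Sec.~\ref{sec:rate} states the results in continuous time, and
Sec.~\ref{sec:integrator} those in discrete time. Sec.~\ref{sec:examples} treats
the two examples of \cite{FBGJ}, and Sec.~\ref{sec:conclusion} says what remains
open. The main text has proof sketches; complete proofs are in the Appendix.

\textit{Notation.} We write $\|\cdot\|$ for the operator norm,
$\sym G\equiv(G+G^T)/2$, and $P^\perp\equiv I-P$ for an orthogonal projection $P$.
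The sum of the $k$ largest eigenvalues of a symmetric matrix $G$ is $\Lambda_k(G)$,
and the span of the corresponding eigenvectors is its \emph{top $k$-space}. The
product of the $k$ largest singular values of any matrix $G$ is
$\nu_k(G)=\|\wedge^kG\|$. Recall that $\Lambda_k$ is subadditive and $\nu_k$ is
submultiplicative.

\section{General Framework}\label{sec:general}

\subsection{The dissipative system}

Write $\dot X=X\Omega$ with $\Omega$ skew, and use the bi-invariant metric
$|\dot X|^2=\frac12\tr\Omega^T\Omega$. With $\eta(t)=\log t$ and a start from rest,
Eq.~\eqref{geo} reads
\be\label{ode}
\dot X=X\Omega,\qquad \dot\Omega+\frac1t\,\Omega=[H,N],\qquad H\equiv X^TAX,
\ee
where $X(0)=X_0$ and $\Omega(0)=0$. If $N$ has repeated eigenvalues, the
corresponding diagonal blocks of $\Omega$ stay zero. The solution is then the
horizontal lift of a solution of \eqref{geo} on the quotient manifold. For example,
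$N=\diag(I_k,0)$ gives the Grassmannian of $k$-planes.

Let $\alpha_k$ and $\beta_k$ be the gaps between the $k$th and $(k+1)$th largest
eigenvalues of $A$ and of $N$, respectively, and let
$\mathcal K\equiv\{k:\beta_k>0\}$.

\begin{assumption}\label{assump}
The set $\mathcal K$ is nonempty, and $\alpha_k>0$ for all $k\in\mathcal K$.
\end{assumption}

The assumption says that the subspaces to be computed are unique. Linearizing
\eqref{ode} at a minimizer gives Hessian eigenvalues $(a_i-a_j)(n_i-n_j)$, in terms
of the ordered eigenvalues of $A$ and $N$. Hence
\be
\mu=\min_{k\in\mathcal K}\mu_k,\qquad \mu_k\equiv\alpha_k\beta_k .
\ee

\begin{definition}\label{def_dist}
For $k\in\mathcal K$, let $\theta_1,\dots,\theta_k$ be the principal angles between
the top $k$-spaces of $X^TAX$ and $N$. We set
\be
S_k(X)\equiv\sum_{i=1}^k\sin^2\theta_i,\qquad
\Phi_k(X)\equiv-\sum_{i=1}^k\log\cos\theta_i\in[0,\infty].
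\ee
\end{definition}

By Ky Fan's principle, $X$ is a global minimizer if and only if $S_k(X)=0$ for all
$k\in\mathcal K$. If $X$ is written in ordered eigenbases of $A$ and $N$, then
$e^{-\Phi_k(X)}$ is the absolute value of its leading $k\times k$ minor. Thus
$\Phi_k$ is finite almost everywhere.

\subsection{A flat connection}

Use $s=t^2/4$ as the time variable and put $W=2\Omega/t$. With primes denoting
$d/ds$, system \eqref{ode} becomes
\be\label{odes}
X'=XW,\qquad (sW)'=[H,N].
\ee
Equivalently, $W(s)=\int_0^1[H(us),N]\,du$. Since $O(d)$ is compact, Picard
iteration gives a unique solution, smooth on $s\ge0$. We now write $s=xy$ and
introduce the linear system
\be\label{lax}
\partial_x\Psi=\big(N-yW(xy)\big)\Psi,\qquad \partial_y\Psi=-H(xy)\Psi
\qquad(x,y\ge0).
\ee

\begin{lemma}\label{lem_flat}
Along a solution of \eqref{odes}, the connection \eqref{lax} is flat.
\end{lemma}
\begin{proof}
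Let $U=N-yW$ and $V=-H$. Since $H'=[H,W]$, the curvature is
\be\label{curv}
\begin{split}
\partial_yU-\partial_xV+[U,V]&=-(sW)'+y[H,W]+[H,N]-y[H,W]\\
&=[H,N]-(sW)',
\end{split}
\ee
which vanishes by \eqref{odes}.
\end{proof}

On the coordinate axes, \eqref{lax} depends only on the starting point. On the
hyperbola $xy=t^2/4$, it depends only on the state at time $t$. Flatness lets us
compare the two without following the trajectory in between.

\section{Global Rate of the Dissipative Geodesic}\label{sec:rate}

\begin{theorem}\label{thm_main}
Under Assumption~\ref{assump}, for every $X_0\in O(d)$, $k\in\mathcal K$ and $t>0$,
the solution of \eqref{ode} satisfies
\be\label{main}
S_k\big(X(t)\big)\le\frac4\pi\,\frac{\Phi_k(X_0)}{\sqrt{\mu_k}\;t}.
\ee
\end{theorem}
\begin{proof}[Proof sketch]
Transport a $k$-frame from a distant point on the $y$-axis to a distant point on
the $x$-axis. Along the axes, its volume grows by the largest possible factor,
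times at least $e^{-\Phi_k(X_0)}$. Along the hyperbola, the velocity is skew and does
not affect volumes, while the misalignment of $H$ and $N$ costs a factor
$\exp(-\frac\pi4\sqrt{\mu_k}\,tS_k)$. The two transports are equal.
\end{proof}

Each subspace converges on the time scale set by its own gaps, whatever the rest
of the two spectra may be. The bound is sharp already for $d=2$, where \eqref{ode} is
the pendulum $\ddot\theta+\dot\theta/t+\mu\sin\theta\cos\theta=0$. As
$\theta(0)\to0$ we have $\theta(t)/\theta(0)\to J_0(\sqrt\mu\,t)$, and \eqref{main}
becomes the classical inequality $J_0(x)^2\le2/(\pi x)$, whose constant is optimal
\cite{Szego}. (Bessel functions describe vanishing damping on quadratics in general
\cite{SBC}.) The dependence on $\Phi_k$ is also necessary. For any nonnegative
damping, the energy inequality gives $|\dot\varphi|\le\sqrt\mu\,|\varphi|$ for
$\varphi=\pi/2-\theta$. Reaching $S_1\le1/2$ therefore takes time at least
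$(\Phi_1(X_0)-\bigO(1))/\sqrt\mu$.

To \emph{restart} is to reset $\Omega$ and $t$ to zero at the current position, as
is common for momentum methods \cite{SBC}.

\begin{corollary}\label{cor_restart}
Let $\max_{k\in\mathcal K}\Phi_k(X_0)\le\bar\Phi<\infty$ and $\epsilon\in(0,1)$. Run
\eqref{ode} for time $3\bar\Phi/\sqrt\mu$, and from then on in restarted runs of length
$4/\sqrt\mu$. Then $\max_{k\in\mathcal K}S_k\le\epsilon$ at total time
\be
\big(3\bar\Phi+4\lceil\log(1/\epsilon)\rceil\big)/\sqrt\mu .
\ee
If $X_0$ is Haar distributed, then for each $k$, with probability at least $1-\delta$,
\be\label{haar}
\Phi_k(X_0)=\bigO\big(k\log(ed/k)+\log(1/\delta)\big).
\ee
\end{corollary}

Thus the local time scale found in \cite{FBGJ} holds globally. Theorem~\ref{thm_main}
says nothing when $\Phi_k(X_0)=\infty$, and in that case convergence does fail.

\begin{theorem}\label{thm_basin}
For $k\in\mathcal K$, we have $S_k(X(t))\to0$ if and only if $\Phi_k(X_0)<\infty$.
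Hence $f(X(t))\to\min f$ if and only if the leading minors of $X_0$ of the orders
$k\in\mathcal K$, taken in ordered eigenbases of $A$ and $N$, are all nonzero.
\end{theorem}
\begin{proof}[Proof sketch]
Near the solution, transport along the hyperbola preserves a cone around the top
$k$-space. A vanishing minor produces a vector that leaves this cone.
\end{proof}

Theorem~\ref{thm_main} also survives errors, whether they come from a numerical
method or from a perturbation of the objective.

\begin{theorem}\label{thm_robust}
Let $X$ be any curve in $O(d)$ that is a smooth function of $t^2$, with defect
$D\equiv\dot\Omega+\Omega/t-[H,N]$. If $k\in\mathcal K$ and
$kt^2\sup_{[0,t]}\|D\|\le\frac12e^{-\Phi_k(X_0)}$, then
\be
S_k\big(X(t)\big)\le\frac{4\big(\Phi_k(X_0)+1\big)}{\sqrt{\mu_k}\;t}.
\ee
\end{theorem}
\begin{proof}[Proof sketch]
The curvature is now $-D$, and the two paths can be chosen to enclose an area less
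than $t^2$.
\end{proof}

\section{A Globally Rate-Matching Integrator}\label{sec:integrator}

For a generic integrator, Theorem~\ref{thm_robust} requires a step size that shrinks
with $\mu$. On the Grassmannian we can remove this restriction. We represent a
$k$-plane, $1\le k<d$, by $Z\in\R^{d\times k}$ with $Z^TZ=I$, so that
$f(Z)=-\frac12\tr Z^TAZ$ and $\mu=\alpha_k$. The quantities $S_k(Z)$ and $\Phi_k(Z)$
refer to the angles between this plane and the top $k$-space of $A$. After a shift,
we may assume $0\preceq A\preceq LI$.

For a step size $h>0$, define the discrete Lagrangian
\be\label{Lh}
L_h(Z,\tilde Z)\equiv-h^{-2}\log\big|\det(Z^TC^{-1}\tilde Z)\big|,\qquad
C\equiv I+\tfrac12h^2A .
\ee
Along a curve with $Z^T\dot Z=0$, Taylor expansion gives
$L_h(Z(t),Z(t+h))=\frac12\tr\dot Z^T\dot Z-f(Z)+\bigO(h)$. The Lagrangian of
\eqref{ode} is this expression multiplied by $e^{\eta}=t$. We therefore take the action
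\be\label{action}
\sum_{\ell\ge0}\Big\lceil\frac{\ell+1}2\Big\rceil\,L_h(Z_\ell,Z_{\ell+1}).
\ee
Its Euler--Lagrange equations, with zero initial momentum, are solved by
Algorithm~\ref{alg}; see Appendix~\ref{app:var}. The method is thus a variational
integrator, and is symplectic in the canonical variables \cite{MW}. Unlike in RATTLE,
the Lagrange multiplier is known in advance, so there is no constraint equation to
solve. The iteration does not use $\mu$.

\begin{algorithm}[h]
\caption{Variational integrator for \eqref{ode} on the Grassmannian. The input is a
frame $X\in\R^{d\times k}$ with $X^TX=I$. A thin QR factorization is denoted by
$\mathrm{QR}$.}\label{alg}
\begin{algorithmic}[1]
\State $Z_0\leftarrow$ orthonormal basis of the range of $CX$;\quad
$Z_{-1}\leftarrow0$;\quad $B_0\leftarrow0$
\For{$\ell=0,1,\dots$}
\State $(Z_{\ell+1},B_{\ell+1})\leftarrow
\mathrm{QR}\big((\ell+1)\,CZ_\ell-Z_{\ell-1}B_\ell^T\big)$
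\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm_discrete}
Let $c_1\ge\dots\ge c_d>0$ be the eigenvalues of $C$, and suppose that
$g\equiv1-c_{k+1}^2/c_k^2$ and $\varrho\equiv2-c_1^2/c_d^2$ are positive. For every
input $X$ and every $j\ge1$, Algorithm~\ref{alg} satisfies
\be\label{disc}
j\sqrt{g\varrho}\;\arctan\Big(\frac{j}{j+1}\sqrt{\frac\varrho g}\Big)\,S_k(Z_{2j})
\le\Phi_k(X).
\ee
In particular, if $h^2L\le2/5$, then for all even $\ell\ge2$, with $t_\ell=h\ell$,
\be\label{disc2}
S_k(Z_\ell)\le\frac{6\,\Phi_k(X)}{\sqrt\mu\;t_\ell}.
\ee
\end{theorem}
\begin{proof}[Proof sketch]
The iterates are values of matrix orthogonal polynomials for an explicit weight with
jumps at the eigenvalues of $C$. The best approximation errors of the monomials
$z^{2m}$ obey a recursion in $m$ whose coefficients depend only on the state at
iteration $2j$. This recursion replaces the transport along the hyperbola.
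\end{proof}

As $h\to0$ with $t=2jh$ fixed, \eqref{disc} tends to \eqref{main}, including the
constant $4/\pi$. There is no additive discretization error and no limit on the
simulation time.

\begin{corollary}\label{cor_discrete}
Let $h^2=2/(5L)$, $\Phi_k(X)\le\bar\Phi$ and $\epsilon\in(0,1/2)$. With restarts
scheduled from $\bar\Phi$ and $\mu$, Algorithm~\ref{alg} reaches $S_k\le\epsilon$ in
$\bigO\big(\sqrt{L/\mu}\,(\bar\Phi+\log(1/\epsilon))\big)$ iterations.
\end{corollary}

\section{Examples}\label{sec:examples}

The spherical Sherrington--Kirkpatrick model without external field is the case $k=1$
of Sec.~\ref{sec:integrator}. From a uniformly random start,
Corollary~\ref{cor_discrete} and Eq.~\eqref{haar} give
$\bigO(\sqrt{L/\mu}\,\log(d/\epsilon\delta))$ iterations with probability $1-\delta$.
In high dimension, the order $\sqrt{L/\mu}\,\log d$ is optimal among all methods
based on matrix--vector products \cite{SER}.

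For the Procrustes problem, let $M\in\R^{n\times n}$, $n\ge2$, have singular values
$\sigma_1\ge\dots\ge\sigma_n$. Minimizing $\frac12\|M-R\|_F^2$ over $SO(n)$ by
\eqref{geo}, with $\dot\eta=1/t$, gives
\be\label{proc}
\dot R=RV,\qquad \dot V+V/t=R^TM-M^TR,\qquad V(0)=0 .
\ee

\begin{corollary}\label{cor_proc}
Suppose $\mu\equiv\sigma_{n-1}+\operatorname{sign}(\det M)\,\sigma_n>0$. Let $R_\star$
be the minimizer, and let $\Theta(R)\equiv\det\frac12(I+R_\star^TR)\in[0,1]$, which
equals $1$ only at $R_\star$. Every solution of \eqref{proc} satisfies
\be
1-\Theta\big(R(t)\big)\le\frac2\pi\,\frac{-\log\Theta(R(0))}{\sqrt\mu\;t}.
\ee
\end{corollary}
\begin{proof}[Proof sketch]
Apply Theorem~\ref{thm_main} with $k=1$ in a half-spin representation of
$\mathfrak{so}(n,n)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

On the nonconvex problems \eqref{problem}, the dissipative geodesic equation is
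globally accelerated. The total delay caused by the saddle points is controlled by
the logarithms of minors of the starting point. On Grassmannians, a symplectic
integrator has the same property at a constant step size.

The proofs depend on the damping $1/t$ and on the form of the objective, up to the
small perturbations allowed by Theorem~\ref{thm_robust}. They do not cover constant
damping, a strong external field, or the RATTLE scheme of \cite{FBGJ} at a constant
step size. We also do not know an analogue of Algorithm~\ref{alg} for general $N$.
Finally, \eqref{haar} puts a factor $k$ in the length of the first run. Block Krylov
methods avoid this factor, and we do not know whether it is needed here to make the
largest principal angle small.

\appendix

\section{Two Projections}

\begin{lemma}\label{lem_proj}
Let $P,Q$ be orthogonal projections of rank $k$, and let $S=\sum_i\sin^2\theta_i$,
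where $\theta_i$ are the principal angles between their ranges. Then
\begin{align}
\Lambda_k(aP+bQ)&\le k(a+b)-\frac{ab}{a+b}\,S &&(a,b>0),\label{add}\\
\nu_k\big((I-aP^\perp)^{1/2}(I-bQ^\perp)^{1/2}\big)^2&\le
\exp\Big(-\frac{ab}{a+b}\,S\Big) &&(0<a,b<1).\label{mult}
\end{align}
\end{lemma}
\begin{proof}
The space splits orthogonally into subspaces invariant under $P$ and $Q$: a line in
both ranges for each $\theta_i=0$, a plane for each $\theta_i>0$, and the common kernel.

On a plane with angle $\theta$, the eigenvalues of $aP+bQ$ have sum $a+b$ and product
$ab\sin^2\theta$. The smaller one therefore lies between $ab\sin^2\theta/(a+b)$ and
$(a+b)/2$. The $k$ largest eigenvalues overall are $a+b$ on each line and the larger
eigenvalue on each plane. This proves \eqref{add}.

Write the squared singular values in \eqref{mult} on a plane as $1-x_1\ge1-x_2$, with
$x_1\ge0$. They are the eigenvalues of $(I-aP^\perp)(I-bQ^\perp)$, whose trace and
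determinant give
\[
x_1+x_2=a+b-ab\cos^2\theta,\qquad x_1x_2=ab\sin^2\theta .
\]
Hence $x_1\ge ab\sin^2\theta/(a+b)$. Also $(x_1-a)(x_2-a)=-ab(1-a)\cos^2\theta\le0$,
so $x_1\le a\le x_2$. On the common kernel the value is $(1-a)(1-b)\le1-a$. The $k$
largest values are thus $1$ on each line and $1-x_1\le e^{-x_1}$ on each plane.
\end{proof}

\section{Rates in Continuous Time}

Fix $k\in\mathcal K$ and $t>0$. Write $s=t^2/4$, $\alpha=\alpha_k$, $\beta=\beta_k$,
$S=S_k(X(t))$, $\Phi=\Phi_k(X_0)$ and $H_0=X_0^TAX_0$. Let $P$ and $Q$ project onto
the top $k$-spaces of $H$ at time $t$ and of $N$, respectively. For $\rho>1$, put
\[
x_0=\sqrt{\alpha s/\beta},\qquad \bar x=\rho x_0,\qquad \bar y=\rho s/x_0,\qquad
E=\exp\big(\bar x\Lambda_k(N)+\bar y\Lambda_k(A)\big).
\]
We compare two paths from $(0,\bar y)$ to $(\bar x,0)$. The first follows the axes
through the origin. The second runs horizontally to $(x_0/\rho,\bar y)$, follows the
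hyperbola $xy=s$ to $x=\bar x$, and then runs vertically down. Let $\Gamma_0$ and
$\Gamma_1$ be the transport matrices of \eqref{lax} along them.

\subsection{Proof of Theorem~\ref{thm_main}}
\begin{proof}
We have $\Gamma_0=e^{\bar xN}e^{\bar yH_0}$. Let $\psi$ be an orthonormal frame of the
top $k$-space of $H_0$. Then
\be\label{lower}
\nu_k(\Gamma_0)\ge\nu_k(Q\Gamma_0\psi)=E\,\nu_k(Q\psi)=Ee^{-\Phi}.
\ee

If a $k$-frame evolves by $d\psi/du=G\psi$, the logarithmic derivative of its volume is
the trace of $G$ compressed to the span of $\psi$. This is at most $\Lambda_k(\sym G)$.
On a path along which $x$ is nondecreasing and $y$ is nonincreasing, the generator of
\eqref{lax} has symmetric part $N\,dx+H\,|dy|$, because $W$ is skew. So on any such path
the logarithm of the volume grows by at most
\be\label{crude}
\Lambda_k(N)\,dx+\Lambda_k(A)\,|dy| .
\ee
On the hyperbola, $H$ is constant and $|dy|=u\,dx$ with $u=s/x^2$. Split
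\[
N+uH=(N-\beta Q)+u(H-\alpha P)+(\beta Q+u\alpha P).
\]
By the definition of the gaps, $\Lambda_k(N-\beta Q)=\Lambda_k(N)-k\beta$ and
$\Lambda_k(H-\alpha P)=\Lambda_k(A)-k\alpha$. Subadditivity and \eqref{add} give
\[
\Lambda_k(N+uH)\le\Lambda_k(N)+u\Lambda_k(A)-\frac{\alpha\beta s}{\beta x^2+\alpha s}\,S .
\]
Integrate this over $x_0/\rho\le x\le\rho x_0$, and use \eqref{crude} on the two
straight pieces. Since $\sqrt{\alpha\beta s}=\frac12\sqrt{\mu_k}\,t$, we obtain
\be\label{upper}
\nu_k(\Gamma_1)\le E\exp\Big(-\tfrac12\sqrt{\mu_k}\,t\,S\,
\big(\arctan\rho-\arctan\rho^{-1}\big)\Big).
\ee
By Lemma~\ref{lem_flat}, $\Gamma_0=\Gamma_1$. Combining \eqref{lower} with
\eqref{upper} and letting $\rho\to\infty$ proves \eqref{main}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor_restart}}
\begin{proof}
The first run ends with $S_k\le4/(3\pi)<1/2$ for all $k\in\mathcal K$. Whenever
$S_k\le1/2$ we have $\Phi_k\le S_k$, since $-\frac12\log(1-x)\le x$ on $[0,1/2]$. By
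\eqref{main}, each later run then divides $S_k$ by at least $\pi>e$.

For Haar $X_0$, the variable $e^{-2\Phi_k}$ has Wilks' distribution: it is a product of
independent variables $b_i\sim\mathrm{Beta}(i/2,(d-k)/2)$, $i=1,\dots,k$
\cite{Muirhead}. For $b\sim\mathrm{Beta}(p,q)$ with $p\ge1/2$,
\[
\mathbb E\,b^{-1/4}=\frac{\Gamma(p-\frac14)\Gamma(p+q)}{\Gamma(p)\Gamma(p+q-\frac14)}
\le c\Big(\frac{p+q}p\Big)^{1/4}
\]
with an absolute constant $c$. Hence $\mathbb E\,e^{\Phi_k/2}\le c^k\binom dk^{1/4}$,
and Markov's inequality gives \eqref{haar}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_basin}}
\begin{proof}
One direction follows from Theorem~\ref{thm_main}. For the other, suppose that
$\Phi=\infty$ and $S_k(X(t))\to0$. Adding multiples of $I$ to $A$ and $N$ does not change
\eqref{ode}, so we may center their $k$th gaps at zero. Let $J=2Q-I$. Then
$JN\succeq\frac\beta2I$ and $(2P-I)H\succeq\frac\alpha2I$.

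The energy $\frac14\tr\Omega^T\Omega+f$ is bounded below and has derivative
$-\tr\Omega^T\Omega/(2t)$, so $\liminf_{t\to\infty}\|\Omega\|=0$. We can therefore fix
a time $t$ at which
\[
\|P-Q\|\le\tfrac12,\qquad \sym(JH)\succeq\tfrac\alpha4I,\qquad
\|\Omega\|\le\tfrac12\sqrt{\alpha\beta}.
\]
Along the hyperbola, $d\psi/dx=G\psi$ with $G=N+v^2H-v\Omega$ and $v=\sqrt s/x$. Since
$\frac\beta2+\frac\alpha4v^2-\frac12\sqrt{\alpha\beta}\,v\ge0$, we have
$\sym(JG)\succeq0$. Thus $\psi^TJ\psi$ is nondecreasing there, for every vector solution.

Now let $\rho\to\infty$. The transport along the vertical piece tends to $I$. On the
horizontal piece, parametrized by $xy\in[0,s]$, the generator is $N/\bar y-W$. As
$(X^T)'=-WX^T$, this transport tends to $X(t)^TX_0$, which maps the top $k$-space of
$H_0$ onto the range of $P$.

Because $\Phi=\infty$, the top $k$-space of $H_0$ contains a vector $\xi\ne0$ with
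$Q\xi=0$. Transport $e^{-\bar yH_0}\xi$, which lies in the same space, along the second
path. Unit vectors in the range of $P$ satisfy $\psi^TJ\psi\ge1/2$. So for large $\rho$
we have $\psi^TJ\psi>0$ at the start of the hyperbola, and hence at its end. But by
flatness the final vector is $e^{\bar xN}\xi\in\ker Q$, for which
$\psi^TJ\psi=-\|\psi\|^2$. As the last transport tends to $I$, this is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_robust}}
\begin{proof}
Take $\rho=2$. The bounds \eqref{lower}, \eqref{crude} and \eqref{upper} did not use
flatness. By \eqref{curv}, the curvature is $-D$. The two paths enclose an area
$s(1+\log4)\le t^2$, on which $xy\le s$.

Approximate the second path by a staircase on a fine grid, and deform it into the first
through monotone staircases, one cell at a time. The two ways around a cell of area
$\varepsilon$ differ, in the $k$th exterior power, by at most
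$(k\sup\|D\|+o(1))\varepsilon$. By \eqref{crude}, the transports before and after the
cell multiply this by at most $E(1+o(1))$. Summing over cells and refining the grid gives
$\nu_k(\Gamma_0)\le\nu_k(\Gamma_1)+Ekt^2\sup\|D\|$. Since
$\arctan2-\arctan\frac12>0.64$,
\[
e^{-\Phi}\le\exp\big(-0.32\sqrt{\mu_k}\,tS\big)+\tfrac12e^{-\Phi},
\]
and the claim follows.
\end{proof}

\section{Analysis of the Integrator}

\subsection{Variational property and stability}\label{app:var}

Algorithm~\ref{alg} is the recurrence
\be\label{rec}
Z_{\ell+1}B_{\ell+1}+Z_{\ell-1}B_\ell^T=(\ell+1)\,CZ_\ell .
\ee
We claim that for $\ell\ge1$,
\be\label{string}
Z_{\ell-1}^TC^{-1}Z_\ell B_\ell=Z_\ell^TC^{-1}Z_{\ell-1}B_\ell^T=\lceil\ell/2\rceil I .
\ee
If the first product equals $\lceil\ell/2\rceil I$, then its two square factors commute,
and transposing gives the second. The first follows by induction, on multiplying
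\eqref{rec} by $Z_\ell^TC^{-1}$ and using
$\lceil\ell/2\rceil+\lceil(\ell+1)/2\rceil=\ell+1$. In particular $B_\ell$ is invertible
for $\ell\ge1$, so the algorithm never breaks down.

By \eqref{string}, the Euclidean gradient of the action \eqref{action} with respect to
$Z_\ell$ is
\[
-h^{-2}C^{-1}\big(Z_{\ell+1}B_{\ell+1}+Z_{\ell-1}B_\ell^T\big)=-h^{-2}(\ell+1)Z_\ell .
\]
This is normal to the constraint $Z_\ell^TZ_\ell=I$, so the Euler--Lagrange equations
hold. The case $\ell=0$ is the condition of zero initial momentum.

For the rest of this section, fix $\ell=2j\ge2$ and write
\be\label{Ydef}
Z=Z_\ell,\qquad P=ZZ^T,\qquad F=Z_{\ell-1}B_\ell^T=j\,C(Z-Y).
\ee
The last equality defines $Y$, which plays the role of $h\dot Z$. By \eqref{string},
$Z^TY=0$.

\begin{lemma}\label{lem_vel}
We have $\|Y\|^2\le c_1^2/c_d^2-1=1-\varrho$.
\end{lemma}
\begin{proof}
Let $G_i=C-\frac2{i+1}Z_iB_{i+1}^TZ_{i+1}^T$. Transposing \eqref{rec} and multiplying
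on the left by $Z_i$ gives
\[
G_i=(I-2Z_iZ_i^T)\,\frac{C+iG_{i-1}^T}{i+1},
\]
where the term $iG_{i-1}^T$ is absent for $i=0$. The first factor is orthogonal, so
$\|G_i\|\le c_1$ by induction. By \eqref{Ydef},
$G_{\ell-1}^T=C-ZF^T/j=(P^\perp+ZY^T)C$. Therefore
$1+\|Y\|^2=\|P^\perp+ZY^T\|^2\le c_1^2/c_d^2$.
\end{proof}

\subsection{Exact solution by orthogonal polynomials}

Work in an ordered eigenbasis of $C$, and let $x_1^T,\dots,x_d^T$ be the rows of the
input $X$. For $k\times k$ matrix polynomials, define
\be
\langle p,\tilde p\rangle\equiv\sum_{i=1}^d\int_{-c_i}^{c_i}
p(z)^Tx_ix_i^T\tilde p(z)\,|z|\,dz .
\ee
This form is positive definite, because $X$ has rank $k$. Let $\Ev p$ be the
$d\times k$ matrix with rows $c_ix_i^Tp(c_i)$. Then $\Ev I=CX$ and $\Ev(zp)=C\,\Ev p$.

Let $\Pol_b$ be the matrix polynomials of degree at most $b$ that have the parity of
$b$, with $\Pol_b=0$ for $b<0$. Say that $p$ has \emph{type $(a,b)$}, where $a>b$ have
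equal parity, if $p\perp\Pol_b$ and $p-z^aG\in\Pol_b$ for a constant matrix $G$. If $p$
and $\tilde p$ have types $(a,b)$ and $(\tilde a,b)$, then
\be\label{parts}
(\Ev p)^T\Ev\tilde p=\Big(\frac{a+\tilde a}2+1\Big)\langle p,\tilde p\rangle .
\ee
Indeed, $\phi=p^Tx_ix_i^T\tilde p$ is even, so
$c_i^2\phi(c_i)=\int_{-c_i}^{c_i}(\phi+\frac12z\phi')|z|\,dz$. Sum over $i$, and use
that $zp'-ap$ and $z\tilde p'-\tilde a\tilde p$ lie in $\Pol_b$.

Let $q_i$ be the orthogonal polynomials, normalized by
$\langle q_i,q_i\r\rangle=I/(i+1)$. Each is determined up to an orthogonal factor on the
right. Since the weight is even, $q_i$ has type $(i,i-2)$, and the three-term recurrence
takes the form
\be\label{oprec}
(i+1)\,zq_i=q_{i+1}B_{i+1}+q_{i-1}B_i^T,\qquad B_i=i(i+1)\langle q_i,zq_{i-1}\rangle .
\ee
By \eqref{parts}, $\Ev q_i$ has orthonormal columns. Applying $\Ev$ to \eqref{oprec}
gives \eqref{rec}, and $\Ev q_0$ spans the range of $CX$. By induction we may thus
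choose the orthogonal factors so that $\Ev q_i=Z_i$, with the same $B_i$ as in the
algorithm.

For $m\ge j$, let $r_m$ be $z^{2m}I$ minus its orthogonal projection onto
$\Pol_{\ell-2}$, and put $w_m=\Ev r_m$. Since $r_j$ is a right multiple of $q_\ell$, we
have $Pw_j=w_j$.

\begin{lemma}\label{lem_rec}
For all $m\ge j$,
\be\label{wrec}
w_{m+1}=\Big(C+\frac{ZF^T}{m+1-j}\Big)\Big(C-\frac{FZ^T}{m+1+j}\Big)w_m .
\ee
\end{lemma}
\begin{proof}
The polynomial $zr_m$ is orthogonal to $\Pol_{\ell-3}$. Removing its component along
$q_{\ell-1}$, computed from \eqref{oprec}, leaves
\[
\tilde r=zr_m-q_{\ell-1}B_\ell^T\langle q_\ell,r_m\rangle,
\]
of type $(2m+1,\ell-1)$. By \eqref{parts}, $\langle q_\ell,r_m\rangle=Z^Tw_m/(m+1+j)$.
Hence $v\equiv\Ev\tilde r$ is the second factor in \eqref{wrec} applied to $w_m$.

Next, $r_{m+1}-z\tilde r$ lies in $\Pol_\ell$ and is orthogonal to $\Pol_{\ell-2}$. So
$r_{m+1}=z\tilde r+q_\ell G$ for a constant matrix $G$, and $w_{m+1}=Cv+ZG$. By
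\eqref{oprec},
\[
(\ell+1)\langle q_\ell,r_{m+1}\rangle=B_{\ell+1}^T\langle q_{\ell+1},\tilde r\rangle+G .
\]
Multiply by $m+j+2$ and apply \eqref{parts} to both brackets:
\[
(\ell+1)(Z^TCv+G)=B_{\ell+1}^TZ_{\ell+1}^Tv+(m+j+2)\,G .
\]
By \eqref{rec}, this says $(m+1-j)G=F^Tv$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_discrete}}
\begin{proof}
Write $S=S_k(Z)$ and $\Pi=c_1\cdots c_k$, and put
\[
\tau_m=\frac j{m+1}\in(0,1),\qquad b_m=\varrho\,\tau_m^2,\qquad \Delta(a)=aP+P^\perp .
\]

\emph{Step 1: the volumes at the two ends.}
The classical formula for the distance of a monomial from the polynomials $p$ of degree
less than $j$ \cite{BE} gives, after substituting $z^2$ for the variable,
\be\label{muntz}
\min_p\int_{-c}^c\big(z^{2m}-p(z^2)\big)^2|z|\,dz=\frac{c^{4m+2}\kappa_m^2}{2m+1},\qquad
\kappa_m\equiv\prod_{i=0}^{j-1}\frac{m-i}{m+i+1}.
\ee
Note that $\kappa_{m+1}=\kappa_m/(1-\tau_m^2)$. By \eqref{parts},
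$w_m^Tw_m=(2m+1)\langle r_m,r_m\rangle$. Keeping only the terms $i\le k$ in the bracket
and using \eqref{muntz}, we get
$w_m^Tw_m\succeq\kappa_m^2\sum_{i\le k}c_i^{4m+2}x_ix_i^T$. Therefore
\be\label{endlow}
\nu_k(w_m)\ge e^{-\Phi_k(X)}\kappa_m^k\,\Pi^{2m+1}.
\ee

For an upper bound at $m=j$, choose an orthonormal basis $e_1,\dots,e_k$ of $\R^k$ with
$x_i^Te_a=0$ whenever $i<a$. The vector polynomial $r_je_a$ has the least norm among the
even ones with leading term $z^{2j}e_a$. Compare it with $e_a$ times the minimizer in
\eqref{muntz} for $c=c_a$. Only the indices $i\ge a$ contribute to the norm of the
latter. For them $c_i\le c_a$, and $\sum_i(x_i^Te_a)^2=1$. Hence
$\|w_je_a\|\le\kappa_jc_a^{2j+1}$, and Hadamard's inequality yields
\be\label{endup}
\nu_k(w_j)\le\kappa_j^k\,\Pi^{2j+1}.
\ee

\emph{Step 2: one factor of the recursion.}
Drop the index of $\tau_m$ and $b_m$. Substituting \eqref{Ydef} in \eqref{wrec} gives
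\be\label{gauge}
w_{m+1}=\Delta(\zeta_m)\,K_m\,\Delta(\zeta_m)^{-1}w_m,\qquad K_m=T_-^TC^2T_+,
\ee
where
\[
T_\pm=P^\perp+\frac{(Z\pm\tau Y)Z^T}{\sqrt{1-\tau^2}},\qquad
\zeta_m=\sqrt{\frac{1+\tau}{1-\tau}} .
\]
Let $\xi_-$ and $\xi_+$ be orthonormal frames of $k$ leading left and right singular
vectors of $K_m$, and put $u_\pm=CT_\pm\xi_\pm$. Then $u_-^Tu_+$ is diagonal and
nonnegative, with determinant $\nu_k(K_m)$. Because it is symmetric,
\[
u_-^Tu_+\preceq\tfrac14(u_-+u_+)^T(u_-+u_+).
\]
Moreover $\frac12(u_-+u_+)=CT\xi$, where $T=[T_-\ \ T_+]/\sqrt2$ and where $\xi$, obtained
by stacking $\xi_-/\sqrt2$ on $\xi_+/\sqrt2$, has orthonormal columns. So
$\nu_k(K_m)\le\nu_k(CT)^2$. The terms linear in $Y$ cancel in $TT^T$, and
Lemma~\ref{lem_vel} gives
\[
TT^T=P^\perp+\frac{P+\tau^2YY^T}{1-\tau^2}\preceq\frac{I-bP^\perp}{1-\tau^2}.
\]
Let $Q$ project onto the top $k$-space of $C$, and write $C=\hat C(I-gQ^\perp)^{1/2}$.
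By the definition of $g$, we have $\nu_k(\hat C)=\Pi$. Submultiplicativity and
\eqref{mult} now give
\be\label{onestep}
\nu_k(K_m)\le\frac{\Pi^2}{(1-\tau_m^2)^k}\exp\Big(-\frac{gb_m}{g+b_m}\,S\Big).
\ee

\emph{Step 3: the product.}
Iterate \eqref{gauge} from $m=j$ to $m=\bar m$. The first factor $\Delta(\zeta_j)^{-1}$
multiplies the volume by exactly $\zeta_j^{-k}$, since $Pw_j=w_j$. For $a\ge1$ we have
$\nu_k(\Delta(a))=a^k$, and the numbers $\zeta_m>1$ decrease. So the intermediate
factors $\Delta(\zeta_m/\zeta_{m+1})$ and the last factor $\Delta(\zeta_{\bar m})$
together contribute at most $\zeta_j^k$. Thus
\[
\nu_k(w_{\bar m+1})\le\nu_k(w_j)\prod_{m=j}^{\bar m}\nu_k(K_m).
\]
Insert \eqref{endlow}, \eqref{endup} and \eqref{onestep}. The factors $\Pi$, $\kappa_m$
and $1-\tau_m^2$ all cancel. Letting $\bar m\to\infty$, we find
\[
\Phi_k(X)\ge S\sum_{m\ge j}\frac{g\varrho j^2}{g(m+1)^2+\varrho j^2}
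\ge S\int_{j+1}^\infty\frac{g\varrho j^2\,dx}{gx^2+\varrho j^2}.
\]
Evaluating the integral proves \eqref{disc}.

If $h^2L\le2/5$, all $c_i$ lie in $[1,1.2]$. Then $\varrho\ge0.56$, and
$g=\frac12h^2\mu\,(c_k+c_{k+1})/c_k^2$ satisfies $\frac34h^2\mu\le g\le0.31$. The
arctangent in \eqref{disc} is at least $\arctan0.67>0.58$. The coefficient of $S$ is
therefore at least $0.37\,jh\sqrt\mu\ge\sqrt\mu\,t_\ell/6$, which proves \eqref{disc2}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor_discrete}}
\begin{proof}
Let the length of the first run be the least even $\ell\ge2$ with
$h\ell\sqrt\mu\ge12\bar\Phi$. By \eqref{disc2} it ends with $S_k\le1/2$, so that
$\Phi_k\le S_k$. Each later run takes the last iterate as input, and its length is the
least even $\ell$ with $h\ell\sqrt\mu\ge17$. It multiplies $S_k$ by at most $6/17<1/e$.
\end{proof}

\section{Orthogonal Procrustes Problem}

\begin{proof}[Proof of Corollary~\ref{cor_proc}]
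Consider \eqref{ode} with
\[
A=\begin{pmatrix}0&M\\M^T&0\end{pmatrix},\qquad
N=\frac12\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad X_0=\diag\big(R(0),I\big).
\]
For $X=\diag(X_1,X_2)$ and $G=X_1^TMX_2$, we have $[H,N]=\frac12\diag(G-G^T,G^T-G)$. The
solution thus stays block diagonal, with $\Omega=\diag(\Omega_1,-\Omega_1)$.
Differentiation shows that $R=X_1X_2^T$ and $V=2X_2\Omega_1X_2^T$ solve \eqref{proc}.

The matrices $A$, $N$ and $\Omega$ lie in $\mathfrak{so}(n,n)$. We use the following
standard facts about its real half-spin representation $\iota$, realized in the exterior
algebra of $\R^n$ \cite{FH}.
\begin{itemize}
\item It sends skew matrices to skew matrices, and symmetric ones to symmetric ones.
\item For the element with off-diagonal blocks $\diag(\lambda_i)$, its eigenvalues are
$\frac12\sum_i\pm\lambda_i$ with an even number of minus signs. The unit eigenvector $v$
for all plus signs does not depend on $\lambda$.
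\item A rotation by $\phi$ in the plane $(i,i+1)$ of the first factor of
$SO(n)\times SO(n)$ acts, up to signs, as $\cos\frac\phi2+\sin\frac\phi2\,\gamma_i\gamma_{i+1}$.
Here $\gamma_i$ is the sum of exterior and interior multiplication by the $i$th basis vector.
\end{itemize}
As \eqref{ode} involves only the group structure, the lift $\iota(X(t))$ solves it for
the pair $\iota(A),\iota(N)$.

Write $M=U_1\diag(\tilde\sigma)U_2^T$ with $U_1,U_2\in SO(n)$, where $\tilde\sigma$ is
$\sigma$ with its last entry multiplied by $\operatorname{sign}\det M$. Then
$R_\star=U_1U_2^T$. The top gaps of $\iota(A)$ and $\iota(N)$ are
$\tilde\sigma_{n-1}+\tilde\sigma_n=\mu$ and $1$, and their top eigenvectors are
$\iota(\diag(U_1,U_2))v$ and $v$.

The matrices $\diag(U,U)$, $U\in SO(n)$, commute with $N$, so they fix the line through
$v$. The cosine of the angle in Definition~\ref{def_dist} is therefore
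$|v^T\iota(\diag(U_1^TRU_2,I))v|$, and it depends only on the conjugacy class of
$U_1^TRU_2$, which is that of $R_\star^TR$. Take a block diagonal representative with
rotation angles $\phi_i$. Every nonempty product of distinct $\gamma_i$ sends $v$ to a
vector orthogonal to $v$. So the squared cosine is $\prod_i\cos^2(\phi_i/2)=\Theta(R)$.
Hence $S_1=1-\Theta$ and $\Phi_1=-\frac12\log\Theta$.

The proof of \eqref{main} for a given $k$ uses only $\alpha_k,\beta_k>0$. Applying it
with $k=1$ gives the claim.
\end{proof}

\end{document}
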